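# Ergodic limit of a stochastic control problem of interacting logistic populations under ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the large-horizon limit of the Hamilton-Jacobi-Bellman-Isaacs equation for the robust management of finitely many interacting bounded populations. The populations are driven by logistic noise with a constant nondegenerate covariance, may migrate, and may jump at finite rates. Every noise is subject to entropically penalized ambiguity. We prove that the time-averaged value function and the negative time derivative of the value function converge to the same constant, locally uniformly in the interior of the state space. No persistence, stability, or near-monotonicity condition is imposed, and the Hamiltonian need not be convex. Two examples with two species delimit the result. In the first, the optimal feedback control oscillates forever as the horizon grows. In the second, there is no ambiguity and even the time-averaged value fails to converge.

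**AMS Classification**

93E20: Optimal stochastic control

35B40: Asymptotic behavior of solutions

35K65: Degenerate parabolic equations

49L25: Viscosity solutions

92D25: Population dynamics

## 1. Introduction

A population measured relative to its carrying capacity stays in a bounded range, and the environmental noise acting on it vanishes at both ends of that range. The stochastic logistic model is the standard example [1]. When several species interact, this degeneracy makes the long-run behavior delicate. Some species may die out [2], or the state may cycle ever closer to the boundary so that time averages do not converge [3, 4].

A manager of such a system seldom knows its dynamics accurately. Multiplier robust control [5] represents this ambiguity by an opponent, nature, who distorts the noises at an entropic cost. Yoshioka and Tsujimura [6] applied it to one bounded population with migration and jumps, and analyzed the Hamilton-Jacobi-Bellman-Isaacs (HJBI) equation for the value function $\Phi$ on a finite horizon $T$. Their management conclusions come from computations with large $T$. These rest on an unproved ergodic ansatz with three parts:

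- **(A1)** $\Phi/T$ converges to a constant $E$, the effective Hamiltonian.
- **(A2)** $-\partial\Phi/\partial t$, the quantity actually computed, converges to $E$.
- **(A3)** The optimal controls converge to time-independent ones.

Statements of this kind are classical for uniformly parabolic equations on a torus [7]. In risk-sensitive control on a noncompact space, they are known under confinement assumptions, such as a Lyapunov condition or a cost that is large at infinity (near-monotonicity) [8, 9]. The constant $E$ is then a generalized principal eigenvalue, but this identification fails in general [8, Section 3.1]. Ergodic singular control under ambiguity has been treated in [10, 11]. Confinement is restrictive for bounded populations, because the costs are bounded and the worst case may well be an extinction.

Our objective is to decide the ansatz without any confinement assumption. We consider any number of species with logistic noise, a constant invertible volatility matrix, and positive ambiguity-aversion parameters. Migration and jumps may be present or absent. **We prove that (A1) and (A2) always hold in the interior of the state space (Theorems 1 and 2), and that (A3) can fail for two species (Theorem 3).** The positive results cover the logistic examples computed in [6]. Ambiguity is essential, since without it (A1) can fail.

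Two approaches are needed. The viscosity approach gives (A1). In logit coordinates, a large horizon corresponds to vanishing viscosity in a nonconvex equation that has discontinuities on all coordinate hyperplanes and jumps of macroscopic length. The closest earlier works are the subadditive method for queueing networks [12], the theory of stratified control problems [13], and the comparison principles for nonconvex equations at an interface or boundary of codimension one [14, 15]. We compare solutions at two unrelated scales directly. Tangential variables are removed as in the twin blow-up method [15], and the scales are matched by an argument suggested by Hirsch's limit set dichotomy [16].

This approach gives no information on derivatives. For (A2), we follow the derivatives of the value function along the worst-case optimal process, in the spirit of the nonlinear adjoint method [17]. A corrected form of Euler's identity for homogeneous functions turns out to hold on average along this process.

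Section 2 formulates the model. Section 3 contains the estimates, the convergence theorems, and the counterexamples. Section 4 summarizes the results and lists the remaining questions.

## 2. Mathematical model

### 2.1 Mathematical setting

There are $d\ge1$ species, and the state space is $\Omega=(0,1)^d$. Let $B$ be a $d$-dimensional standard Brownian motion. There are finitely many, possibly no, jump channels, indexed by $j\ge1$. Channel $j$ is a compound Poisson process $N^{(j)}$ with intensity $\nu_j>0$. Its jump magnitude $z$ has a law $g_j$ with compact support in $(0,1)^d$. It decreases the species in a set $I_j^-$ and increases those in a disjoint set $I_j^+$. The noises are independent under $\mathbb P$, and we use their augmented natural filtration.

### 2.2 Nominal model

The decision-maker chooses a predictable process $q$ with values in a compact metric space $Q$. The populations follow

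$$
\begin{aligned}
\mathrm dX^i_t={}&X^i_t(1-X^i_t)\big(r_i(X_t,q_t)\,\mathrm dt+(\sigma\,\mathrm dB_t)_i\big)-\gamma_{0,i}X^i_t\,\mathrm dt+\gamma_{1,i}(1-X^i_t)\,\mathrm dt\\
&-\sum_{j:\,i\in I_j^-}X^i_{t-}\,\mathrm dN^{(j),i}_t+\sum_{j:\,i\in I_j^+}(1-X^i_{t-})\,\mathrm dN^{(j),i}_t .
\end{aligned}\tag{1}
$$

The running cost $f(x,q)$ includes both the disutility and the control cost.

***Assumption 1***

*The constant matrix $\sigma$ is invertible, and $\gamma_{0,i},\gamma_{1,i}\ge0$. The functions $r$ and $f$ are continuous on $\bar\Omega\times Q$ and Lipschitz continuous in $x$, uniformly in $q$.*

This assumption is in force throughout. For each initial state in $\Omega$, equation (1) has a unique strong solution, which stays in $\Omega$.

### 2.3 Ambiguous model

Nature chooses bounded predictable processes $\lambda_s\in\mathbb R^d$ and $\theta_{j,s}>0$. No common bound is imposed. They define, by Girsanov's theorem, a measure $\mathbb Q$ under which $B$ has drift $\lambda$, and channel $j$ has intensity $\nu_j\theta_j$ and the same law $g_j$. Given ambiguity-aversion parameters $\psi_0>0$ and $\psi_j>0$, the value function is

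$$
\Phi_T(t,x)=\inf_q\sup_{\lambda,\theta}\mathbb E^{\mathbb Q}\int_t^T\Big(f(X_s,q_s)-\frac{|\lambda_s|^2}{2\psi_0}-\sum_j\frac{\nu_j}{\psi_j}\big(\theta_{j,s}\ln\theta_{j,s}+1-\theta_{j,s}\big)\Big)\mathrm ds,\tag{2}
$$

where $X_t=x$.

### 2.4 HJBI equation

Set $y_i=\ln\big(x_i/(1-x_i)\big)$ and $A=\sigma\sigma^\top$. Functions of $x$ are also regarded as functions of $y\in\mathbb R^d$. In these coordinates the state $Y$ has the noise $\sigma\,\mathrm dB$ and the drift $b+m$, where

$$
b_i(y,q)=r_i(x,q)+A_{ii}(x_i-\tfrac12),\qquad m_i(y_i)=\gamma_{1,i}(1+e^{-y_i})-\gamma_{0,i}(1+e^{y_i}).
$$

Channel $j$ moves $y$ to $J_j(y,z)$. It fixes the coordinates outside $I_j^\pm$, and

$$
J_{j,i}(y,z)=y_i\mp\ln\frac{1-z_i}{1+z_ie^{\mp y_i}}\quad\text{for } i\in I_j^\pm .
$$

Define

$$
H(y,p)=\min_{q\in Q}\{b(y,q)\cdot p+f(y,q)\}+\frac{\psi_0}{2}\,p\cdot Ap,
$$

$$
\Delta_jv(y)=\int\big[v(J_j(y,z))-v(y)\big]g_j(\mathrm dz),\qquad G_j(s)=\frac{\nu_j}{\psi_j}\big(e^{\psi_js}-1\big).
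$$

With $t$ now denoting the remaining time, the HJBI equation is

$$
u_t=\tfrac12\operatorname{tr}(AD^2u)+m\cdot Du+H(y,Du)+\sum_jG_j(\Delta_ju),\qquad u(0,\cdot)=0.\tag{3}
$$

The optimal feedback controls, with $q^*$ chosen measurably, are

$$
q^*\in\operatorname*{arg\,min}_{q\in Q}\{b\cdot Du+f\},\qquad\lambda^*=\psi_0\sigma^\top Du,\qquad\theta_j^*=e^{\psi_j\Delta_ju}.\tag{4}
$$

We call the half-line $\{y_i<0\}$ *migrating* if $\gamma_{1,i}>0$, and $\{y_i>0\}$ migrating if $\gamma_{0,i}>0$. We say that channel $j$ *resets* $\{y_i>0\}$ if $i\in I_j^-$, and $\{y_i<0\}$ if $i\in I_j^+$.

Let $\pi_0$ replace by $0$ each coordinate lying on a migrating half-line. Let $\pi_j$ do the same for the half-lines reset by channel $j$. These projections commute. The formulas above give the following properties, where $C$ and $c$ denote positive constants that may change from line to line.

- **(P1)** The functions $b$ and $f$ are continuous on $[-\infty,\infty]^d\times Q$. Their local Lipschitz constants in $y_i$ are at most $Ce^{-|y_i|}$.
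- **(P2)** Each $m_i$ is nonincreasing, so $m_i\operatorname{sgn}y_i\le C$. On a migrating half-line, $m_i\operatorname{sgn}y_i\le C-ce^{|y_i|}$. On any other half-line, $m_i$ has a finite limit and $|m_i'|\le Ce^{-|y_i|}$.
- **(P3)** We have $J_j(y,z)=\pi_jy+\xi_j(y,z)$, with $\xi_j$ continuous on $[-\infty,\infty]^d\times\operatorname{supp}g_j$. The map $J_j(\cdot,z)$ acts coordinatewise, with derivatives $J'_{j,i}\in(0,1]$. On a half-line reset by $j$ we have $J'_{j,i}\le Ce^{-|y_i|}$, and elsewhere $1-J'_{j,i}\le Ce^{-|y_i|}$.

## 3. Mathematical analysis

### 3.1 Key Lemmas

Write $\langle y\rangle=(1+|y|^2)^{1/2}$. By (P2) and (P3), $m\cdot D\langle y\rangle\le C$ and $\langle J_j(y,z)\rangle\le\langle y\rangle+C$. A penalty $\eta\langle y\rangle$ therefore contributes at most $C\eta$ in maximum principle arguments.

Let $K_R$ be the $R$-neighborhood of the convex cone $K=\pi_0(\mathbb R^d)$. Both $m$ and $Dm$ are bounded on $K_R$. Set $\rho_i=|(\pi_0y)_i|$, and fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. The map $S^R:\mathbb R^d\to K$ with components $S_i^R(y)=y_i\chi(\rho_i/R)$ satisfies

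$$
|S^Ry-\pi_0y|\le CR,\qquad|DS^R|\le C,\qquad|D^2S^R|\le C/R.\tag{5}
$$

A classical solution of (3) is of class $C^{1,2}$ for $t>0$, with $u$ and $Du$ continuous up to $t=0$.

***Lemma 1***

*Equation (3) has a classical solution such that, for a constant $L$ and all $t,y,j$,*

$$
|u_t|+|Du|\le L,\qquad|u(t,\pi_0y)-u(t,y)|\le L,\qquad u(t,\pi_jy)\le u(t,y)+L.\tag{6}
$$

**(Proof of Lemma 1)**

*Step 1: the local oscillation controls the gradient.* For a bounded classical solution $v$ on $[0,T]\times\mathbb R^d$, let $O_T$ be the supremum of $v(t,y)-v(t,y')$ over $t\le T$ and $|y-y'|\le1$. We use the Ishii-Lions method [18] to show that

$$
|Dv|\le C(1+O_T).\tag{7}
$$

Let $a_0$ be the least eigenvalue of $A$, and choose $C_0>0$ with $|H(y,p)-H(y',p)|\le C_0(1+|p|)$. Set $\varphi(s)=M(1-e^{-2C_0s/a_0})$, with the least $M$ such that $\varphi(1)\ge O_T$ and $\varphi'(1)\ge1$. It suffices to prove $v(t,y)-v(t,y')\le\varphi(|y-y'|)$ for $|y-y'|\le1$.

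Otherwise, for small $\eta>0$, the function

$$
v(t,y)-v(t,y')-\varphi(|y-y'|)-\eta\langle y\rangle-\eta\langle y'\rangle
$$

has a positive maximum over $t\le T$, $|y-y'|\le1$. At the maximum point, $t>0$ and $0<|y-y'|<1$. Put $e=(y-y')/|y-y'|$. Both gradients equal $\varphi'e+O(\eta)$.

Moving $y$ and $y'$ together shows that $D^2v(y)-D^2v(y')\le O(\eta)$. Moving them oppositely along $e$ shows that this matrix has an eigenvalue at most $4\varphi''+O(\eta)$. Moreover, $(m(y)-m(y'))\cdot e\le0$. Since $J_j$ is nonexpansive, maximality gives $\Delta_jv(y)\le\Delta_jv(y')+C\eta$. Subtracting the two equations yields

$$
0\le2a_0\varphi''+C_0(1+\varphi')+O(\eta)\le-2C_0+O(\eta),
$$

which is impossible.

*Step 2: existence.* Truncate each $m_i$, each $G_j$, and the quadratic part of $H$ at the levels $\pm n$. The nonlinearity becomes globally Lipschitz, so Duhamel's formula and interior regularity give a global classical solution $v$. The maximum principle gives

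$$
|v|\le t\max|f|,\qquad|v(t+h,\cdot)-v(t,\cdot)|\le h\max|f|.
$$

Step 1 applies to the truncated equation and gives $|Dv|\le C(1+T)$ on $[0,T]$, uniformly in $n$. The local $L^p$ and Schauder estimates [19] allow $n\to\infty$ along a subsequence. We obtain a classical solution $u$ with $|u_t|\le\max|f|$ and $\Gamma:=\sup_{t\le T}|Du|<\infty$. From now on, constants do not depend on $T$.

*Step 3: local averages.* Since $\psi_0>0$ and $u_t$ is bounded, (3) gives

$$
\tfrac12\operatorname{tr}(AD^2u)+c|Du|^2+\sum_j\nu_j(\Delta_ju)^+\le C_R\quad\text{in }K_R.\tag{8}
$$

Multiply by the square of a cutoff function and integrate by parts. For every $R$, this gives

$$
\int_{|y'-y|\le1}\Big(|Du|^2+\sum_j(\Delta_ju)^+\Big)\mathrm dy'\le C_R\quad\text{for }y\in K_R.\tag{9}
$$

Let $\bar u$ be the convolution of $u$ in $y$ with a smooth probability density that is supported in the unit ball and depends only on $|\sigma^{-1}y|$. By (9), $D\bar u$ and $D^2\bar u$ are bounded on each $K_R$. By (8) and the mean value inequality for superharmonic functions, $u\ge\bar u-C_R$ on $K_R$.

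For $y\in K$ and $|y'-y|\le1$, the point $J_j(y',z)$ is at bounded distance from $\pi_jy\in K$. Hence $u(J_j(y',z))\ge\bar u(\pi_jy)-C$. Averaging in $y'$ and $z$ and using (9), we obtain

$$
\bar u(t,\pi_jy)\le\bar u(t,y)+C\quad\text{for }y\in K.
$$

Set $\Psi(t,y)=\bar u(t,S^1y)$. Then $\Psi_t$, $D\Psi$, $D^2\Psi$, and $m\cdot D\Psi$ are bounded. Also $\Psi\circ\pi_0=\Psi$, $\Psi\circ\pi_j\le\Psi+C$, and $\Delta_j\Psi\le C$.

*Step 4: conclusion.* The function $h=\sum_i\arctan(y_i^2)$ and its derivatives are bounded. By (P2), $m\cdot Dh\to-\infty$ as $\operatorname{dist}(y,K)\to\infty$. Thus, for a fixed large $R$, the function $\Psi+h$ is a strict supersolution and $\Psi-h$ is a strict subsolution outside $K_R$. The maximum principle gives, on $[0,T]$,

$$
\sup|u-\Psi|\le C+\sup_{K_R}|u-\Psi|\le C\big(1+\Gamma^{1-1/d}\big).
$$

The second inequality follows from (9) and Morrey's inequality with exponent $2d$. By (7), $\Gamma\le C(1+\Gamma^{1-1/d})$. Hence $\Gamma\le C$ and $|u-\Psi|\le C$, which imply (6). □

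***Lemma 2***

*Every classical solution of (3) satisfying (6) obeys $\Phi_T(t,x)=u(T-t,y)$. In particular, such a solution is unique.*

**(Proof of Lemma 2)**

We take $t=0$, as the argument is the same for other $t$. Let $e_1(s,y,q)\ge0$ be the excess of $b(y,q)\cdot Du(T-s,y)+f(y,q)$ over its minimum in $q$. By Itô's formula, the expectation in (2) equals

$$
u(T,y)+\mathbb E^{\mathbb Q}\int_0^T(e_1-e_2)\,\mathrm ds.
$$

Here $e_2\ge0$ is nature's deficit in the maximizations that produce $G_j$ and the quadratic part of $H$. It vanishes for $\lambda^*$ and $\theta^*$ in (4), which are bounded by (6). Hence $\Phi_T\ge u$.

Conversely, fix $\eta>0$. Hold $q$ constant, and reset it to $q^*$ whenever $e_1\ge\eta$. The switching times cannot accumulate, because $Y$ has left limits in $\mathbb R^d$ and $e_1$ is uniformly continuous on compact sets. This control has $e_1\le\eta$ for almost every time, under every $\mathbb Q$. Hence $\Phi_T\le u+\eta T$. □

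***Remark 1***

The bounds on $\lambda^*$ and $\theta^*$ do not depend on $T$. The results below therefore also hold when the distortions have sufficiently large compact ranges, as in [6]. No dynamic programming principle is assumed.

### 3.2 Viscosity solution approach

We compare the rescaled functions $u^\varepsilon(t,y)=\varepsilon u(t/\varepsilon,y/\varepsilon)$ for different values of $\varepsilon$. The proof is an induction over the following finite family of operators.

***Definition 1***

*A reduced operator of order $k$ is formed by declaring $k$ space coordinates active. In the coefficients $m$, $H$, and $\xi_j$, every other space coordinate is sent to infinity along a non-migrating half-line. The channels that reset one of these half-lines are dropped.*

*Write a space-time point as $\zeta=(a,w)$, where $w\in\mathbb R^k$ is active and $a$ contains time and the other coordinates. The projections $\pi_0,\pi_j$ now act only on $w$. At scale $\varepsilon$, the operator is*

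$$
\begin{aligned}
F^\varepsilon[v]={}&-v_t+\frac\varepsilon2\operatorname{tr}(AD^2v)+m(w/\varepsilon)\cdot Dv+H(w/\varepsilon,Dv)-\sum_{j\text{ dropped}}\frac{\nu_j}{\psi_j}\\
&+\sum_{j\text{ retained}}G_j\Big(\frac1\varepsilon\int\big[v(\pi_j\zeta+\varepsilon\xi_j(w/\varepsilon,z))-v(\zeta)\big]g_j(\mathrm dz)\Big).
\end{aligned}
$$

Here $D$ is still the gradient in all space variables. The operator is invariant under translations in $a$. Inequalities for it are understood in the viscosity sense [20]. As in [6], test functions enter only the local terms. They touch from above for $F^\varepsilon[v]\ge c$ and from below for $F^\varepsilon[v]\le c$.

A *cylinder* is an open set $O'\times\{|w|<r\}$ with $r\le\infty$.

***Definition 2***

*A function $v$ is $(\varepsilon,L)$-admissible if it is $L$-Lipschitz, $|v\circ\pi_0-v|\le L\varepsilon$, and $v\circ\pi_j\le v+L\varepsilon$ for every retained $j$.*

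*We call $(U,V)$ a $\kappa$-pair with constant $L$ in a cylinder if $U$ and $V$ are locally uniform limits of $(\varepsilon_n,L)$-admissible functions $u_n$ and $(\varepsilon_n',L)$-admissible functions $v_n$, where $\varepsilon_n,\varepsilon_n'\to0$ and, for some constant $c_0$,*

$$
F^{\varepsilon_n}[u_n]\ge c_0+\kappa,\qquad F^{\varepsilon_n'}[v_n]\le c_0
$$

*on each compact subset for large $n$.*

No relation between $\varepsilon_n$ and $\varepsilon_n'$ is required. For admissible functions, the gradients are bounded and the arguments of $G_j$ are bounded above. Thus $H(y,\cdot)$ and $G_j$ are uniformly Lipschitz on the relevant ranges.

***Lemma 3***

*For each reduced operator and each $L$, there is $c>0$ with the following property. Let $(U,V)$ be a $\kappa$-pair with constant $L$ in a cylinder, where $0<\kappa\le1$. Let $\varphi=\varphi(a,|w|)$ be $c\kappa$-Lipschitz and strictly increasing in $|w|$. Then $U-V-\varphi$ has no maximum over the cylinder.*

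**(Proof of Lemma 3)**

We use induction on $k$. For $k=0$, Step 1 is void and Step 2 completes the proof.

*Step 1: there is no maximum with $w\ne0$.* We prove this for pairs with constant $3L$ and for $c'\kappa$-Lipschitz $\varphi$, with a suitable $c'>0$.

Suppose that $\zeta_1$ is such a maximum point. Since $U$ and $V$ are invariant under $\pi_0$, the monotonicity of $\varphi$ gives $\pi_0\zeta_1=\zeta_1$. Hence the nonzero active coordinates of $\zeta_1$ lie on non-migrating half-lines. Sending them to infinity defines a reduced operator $F'$ of lower order.

A newly dropped channel has $\pi_j\zeta_1\ne\zeta_1$. By maximality and admissibility,

$$
U(\pi_j\zeta_1)-U(\zeta_1)<V(\pi_j\zeta_1)-V(\zeta_1)\le0.
$$

Its term in $F^{\varepsilon_n}[u_n]$ therefore tends to $-\nu_j/\psi_j$, uniformly near $\zeta_1$. Its term in $F^{\varepsilon_n'}[v_n]$ is always at least $-\nu_j/\psi_j$. By (P1)–(P3) and the Lipschitz bounds, all other terms differ from those of $F'$ by $o(1)$ near $\zeta_1$.

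Thus $(U,V)$ is a $\kappa/2$-pair for $F'$ in a small cylinder centered at $\zeta_1$. There, $U-V-c'\kappa|\zeta-\zeta_1|$ is maximal at $\zeta_1$. For small $c'$, this contradicts the induction hypothesis.

*Step 2: removal of the variable $a$.* Put $\delta=c\kappa$. The constant $c$ will be small in terms of $c'$ and of constants $C$ that depend only on the operator and $L$. Suppose that the maximum occurs where $w=0$. After a translation and the addition of constants,

$$
U(0)=V(0)=0,\qquad U-V\le\delta|\zeta|\quad\text{near }0.
$$

For small $\tau>0$, maximize

$$
U(a,w)-V(a',w)-\frac{|a-a'|^2}{2\tau}-2\delta|(a,w)|
$$

over a fixed small product of closed balls. The maximum is nonnegative, so a maximum point satisfies

$$
\delta|(a,w)|+\frac{|a-a'|^2}{2\tau}\le L|a-a'|.
$$

It is therefore interior for small $\tau$, and $p=(a-a')/\tau$ satisfies $|p|\le2L$. Fix such a $\tau$. Step 1, applied to $U$ and a translate of $V$, shows that $w=0$ at this point.

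Translate $U$ and $V$ separately, together with their approximating sequences, so that this point has $a=a'=0$. Normalize again so that $U(0)=V(0)=0$. For a small $r\le\tau\delta$ and $|a|,|a'|,|w|\le r$, maximality gives

$$
[U(a,w)-p\cdot a]-[V(a',w)-p\cdot a']\le3\delta(|a|+|a'|+|w|).\tag{10}
$$

Define

$$
\hat u_n(w)=\max_{|a|\le r}\Big\{u_n(a,w)-p\cdot a-4\delta\sqrt{\varepsilon_n^2+|a|^2}\Big\},
$$

$$
\hat v_n(w)=\min_{|a|\le r}\Big\{v_n(a,w)-p\cdot a+4\delta\sqrt{\varepsilon_n'^2+|a|^2}\Big\}.
$$

By (10), there is $r'\in(0,r)$ such that both extrema are attained in $|a|\le r/2$ when $|w|\le r'$ and $n$ is large. Moreover,

$$
\hat u_n(0)\to0,\qquad\hat v_n(0)\to0,\qquad\hat u_n-\hat v_n\le3\delta|w|+o(1).\tag{11}
$$

The square-root penalty changes the value of the operator by at most $C\delta$. The function $p\cdot a+\hat u_n(w)$ is an upper envelope of translates in $a$ of the penalized $u_n$, plus constants. A test function touching the envelope from above also touches the maximizing translate, and the nonlocal terms of the envelope are at least those of that translate. The symmetric statement holds for $\hat v_n$. Hence, in $|w|<r'$,

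$$
F^{\varepsilon_n}[p\cdot a+\hat u_n]\ge c_0+\tfrac34\kappa,\qquad F^{\varepsilon_n'}[p\cdot a+\hat v_n]\le c_0+\tfrac14\kappa,\tag{12}
$$

provided that $c$ is small. Both functions are admissible with constant $3L$. If $k=0$, they are affine with the same gradient. The two left sides of (12) are then equal, which is a contradiction. We now assume $k\ge1$.

*Step 3: improvement at half the radius.* Set

$$
\hat u_n^s(w)=\frac{\hat u_n(2^s\varepsilon_nw)-\hat u_n(0)}{2^s\varepsilon_n},
$$

and define $\hat v_n^s$ in the same way with $\varepsilon_n'$. Choose $s_n,s_n'$ with $2^{s_n}\varepsilon_n=2^{s_n'}\varepsilon_n'=r'/3$. Both tend to infinity. For $s\le s_n$ and $s'\le s_n'$, the functions $p\cdot a+\hat u_n^s$ and $p\cdot a+\hat v_n^{s'}$ are admissible and satisfy (12) in $|w|<2$, at the scales $2^{-s}$ and $2^{-s'}$.

Put

$$
M_n(s,s')=\max_{|w|\le1}\big(\hat u_n^s-\hat v_n^{s'}\big).
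$$

This is $2L$-Lipschitz in each argument. Call $(s,s')$ *good* if $M_n(s,s')\le4\delta$. By (11), $(s_n,s_n')$ is good for large $n$. We claim that there is $s_0$, independent of $n$, such that

$$
(s,s')\text{ good and }s,s'\ge s_0\quad\Longrightarrow\quad M_n(s-1,s'-1)\le2\delta.\tag{13}
$$

If not, the Arzelà-Ascoli theorem yields a $\kappa/2$-pair whose difference $W$ depends only on $w$ and satisfies

$$
W(0)=0,\qquad\max_{|w|\le1}W\le4\delta,\qquad\max_{|w|\le1/2}W\ge\delta.
$$

Then $W-\delta|w|-8\delta(|w|-\frac12)^+$ attains its maximum over the unit ball where $0<|w|<1$. This contradicts Step 1 when $9c\le c'/2$.

*Step 4: matching the two scales.* Assume $s_n'\ge s_n$, the other case being symmetric. By compactness, there is an integer $N$ such that, among any $N+1$ functions on the unit ball that are $L$-Lipschitz and vanish at $0$, two differ by at most $2\delta$. Choose integers $0\le l<l'\le N$ for which $\hat u_n^{s_n-l}$ and $\hat u_n^{s_n-l'}$ are two such functions.

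Suppose that $(s_n-l,s')$ is good and $s'\ge s_n-l$. Applying (13) $l'-l$ times gives $M_n(s_n-l',s'-l'+l)\le2\delta$. By the choice of $l$ and $l'$, the pair $(s_n-l,s'-l'+l)$ is good. Thus we can lower the second argument while keeping the first fixed.

The pair $(s_n-l,s_n'-l)$ is good by (13). Starting there and repeating, we reach a good pair with $0\le s'-s\le N$. Next, (13) and the Lipschitz bound show that $(s-1,s'-1-h)$ is good for $0\le h\le\delta/L$. After at most $NL/\delta+1$ such moves, we reach a good pair $(s,s)$. Since $s_n-s$ is bounded, $\varepsilon=2^{-s}$ tends to $0$ as $n\to\infty$.

*Step 5: comparison at one scale.* The function $\hat u_n^s-\hat v_n^s-5\delta|w|^2$ vanishes at $0$ and is at most $-\delta+O(\varepsilon)$ within distance $O(\varepsilon)$ of the unit sphere. Its maximum over $|w|\le1+C\varepsilon$ is therefore attained at some $|w_*|<1$.

A jump from $w_*$ stays in this ball and increases $|w|^2$ by at most $C\varepsilon$. Hence the argument of each $G_j$ for $\hat u_n^s$ exceeds that for $\hat v_n^s$ by at most $C\delta$. By (P2), the contribution of $m$ acting on $5\delta|w|^2$ is also at most $C\delta$.

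Both inequalities in (12) now involve the same operator. Apply the usual doubling of variables [20, Theorem 3.2], treating the nonlocal terms as continuous source terms. It gives $\kappa/2\le C\delta$, which is false for small $c$. □

***Theorem 1***

*Under Assumption 1, with positive ambiguity-aversion parameters, $u^\varepsilon$ converges locally uniformly on $[0,\infty)\times\mathbb R^d$ as $\varepsilon\to0$. In particular, there is a constant $E$ such that $T^{-1}\Phi_T(0,x)\to E$ locally uniformly in $\Omega$.*

**(Proof of Theorem 1)**

By Lemma 1, $u^\varepsilon$ is $(\varepsilon,L)$-admissible and vanishes at $t=0$. It solves $F^\varepsilon[u^\varepsilon]=0$ for the operator of order $d$. Let $U$ and $V$ be two subsequential limits, and suppose that $U>V$ at $(t_0,y_0)$.

Set $\mu(t)=\kappa t+((t-t_0)^+)^3$, with $\kappa\le1$ so small that $U-\mu-V>0$ at this point. Since $U-V\le2Lt$, the function $U-\mu-V$ is negative for all $t\ge t_1$, for some $t_1$. In $(0,t_1)\times\mathbb R^d$, the pair $(U-\mu,V)$ is a $\kappa$-pair with some constant. For every small $\eta>0$, the function $U-\mu-V-\eta|y|$ attains a positive maximum there. This contradicts Lemma 3.

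Hence the limit $U$ is unique. Finally, $u(T,y)/T=u^{1/T}(1,y/T)\to U(1,0)=:E$. □

### 3.3 Martingale approach

We turn to the time derivative. Write $u_i=\partial u/\partial y_i$. By (6), the difference quotients of $u$ are bounded solutions of linear parabolic equations whose drifts and sources are bounded on each $K_R$. The interior $L^p$ estimates [19] give $u_t,u_i\in W^{1,2}_{p,\mathrm{loc}}$ for all $p<\infty$. They also show that $Du_t$ and $D^2u$ are bounded and uniformly Hölder continuous on $[\frac12,\infty)\times K_R$.

Set $b^*=b(y,q^*)+\psi_0ADu$ and

$$
\mathcal Dv=-v_t+\tfrac12\operatorname{tr}(AD^2v)+(m+b^*)\cdot Dv+\sum_j\nu_j\theta_j^*\Delta_jv.
$$

The function $H(y,Du(t,y))$ is locally Lipschitz. At each point it is touched from above by the expression with $q$ frozen at $q^*$. Differentiating (3) and using (P1), we therefore have, almost everywhere,

$$
\mathcal Du_t=0,\qquad
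\mathcal Du_i=\sum_j\nu_j\theta_j^*\int(1-J'_{j,i})\,u_i(J_j)\,g_j(\mathrm dz)-m_i'u_i+O(e^{-|y_i|}).\tag{14}
$$

Since $b^*$ and $\theta^*$ are bounded, Girsanov's theorem provides a process $Y$ such that $(T-s,Y_s)$ has the generator $\mathcal D$. This is the state under the controls (4). We let $T\ge1$ and let $Y_0$ lie in a fixed compact set. Define

$$
\operatorname{Av}[v]=\frac1T\,\mathbb E\int_0^Tv(T-s,Y_s)\,\mathrm ds,\qquad
\omega=1+|y-\pi_0y|+\sum_j\theta_j^*|y-\pi_jy|.
$$

Let $\operatorname{osc}_\ell v(t,y)$ be the oscillation of $v(t,\cdot)$ on the ball of radius $\ell$ about $y$. We use Itô's formula for $W^{1,2}_p$ functions [21] between jumps, with localization.

***Lemma 4***

*(a) $\operatorname{Av}[\omega]\le C$, and $\mathbb E\sup_{s\le T}|Y_s|<\infty$.*

*(b) $\operatorname{Av}[|Du_t|^2]\le C/T$, and $\operatorname{Av}[1_{\{\rho_i\ge R\}}|Du_i|^2]\le C/R+C/T$ for large $R$.*

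*(c) For every $\ell>0$,*

$$
\lim_{T\to\infty}\operatorname{Av}[\operatorname{osc}_\ell u_t]=0,\qquad\lim_{R\to\infty}\limsup_{T\to\infty}\operatorname{Av}[1_{\{\rho_i\ge R\}}\operatorname{osc}_\ell u_i]=0.
$$

**(Proof of Lemma 4)**

(a) By (P2) and (P3), the function $v=\sum_i\langle y_i\rangle$ satisfies $\mathcal Dv\le C-c\omega$. This gives the first bound. The second holds because $v(Y)$ has a bounded diffusion coefficient, and its drift and jumps are bounded above.

(b) By (14), $\mathcal D(u_t^2)\ge|\sigma^\top Du_t|^2$. Since $u_t$ is bounded, the first bound follows.

For the second, put $\chi_i=\chi(\rho_i/R)$. The coefficient $m_i$ is bounded on the support of $\chi_i$. A channel that does not reset coordinate $i$ changes $\chi_i$ by $O(1/R)$. For a channel that resets it, either $|y_i|<R$ and $\chi_i$ vanishes before and after the jump, or $\theta_j^*\le\omega/R$. By (14), (P2), and (P3), we also have $\chi_i^2|\mathcal Du_i|\le C\omega/R$. Young's inequality for the cross term now gives

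$$
\mathcal D(\chi_i^2u_i^2)\ge c\,\chi_i^2|Du_i|^2-C\omega/R.
$$

Apply Itô's formula and (a), and replace $R$ by $R/2$.

(c) Fix $\eta,M>0$. Suppose that at time $s\le T-1$ we have $Y_s\in K_M$, $\rho_i\ge R$, and $\operatorname{osc}_\ell u_i\ge\eta$. Then $|Du_i|\ge\eta/(2\ell)$ at some point $y'$ within distance $\ell$ of $Y_s$. By Hölder continuity, $|Du_i|\ge\eta/(4\ell)$ on the ball of radius $\tau$ about $y'$ during the next $\tau$ units of time, for some $\tau=\tau(\eta,M,\ell)\le\frac12$.

The noise is nondegenerate, the drift is bounded on $K_{M+\ell+2}$, and the jump rates are bounded. The conditional expected time that $Y$ spends in this ball during this period is therefore at least some $c(\eta,M,\ell)>0$. Integrating in $s$ gives

$$
\operatorname{Av}\big[1_{\{y\in K_M,\ \rho_i\ge R,\ \operatorname{osc}_\ell u_i\ge\eta\}}\big]\le C(\eta,M,\ell)\operatorname{Av}\big[1_{\{\rho_i\ge R-\ell-1\}}|Du_i|^2\big]+\frac1T.
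$$

By (a), the complement of $K_M$ has average occupation at most $C/M$. Use (b) to let $T\to\infty$ and $R\to\infty$. Then let $M\to\infty$ and $\eta\to0$. The proof for $u_t$ is the same, without the condition on $\rho_i$. □

The next theorem is our main result.

***Theorem 2***

*Under Assumption 1, with positive ambiguity-aversion parameters, for every $d\ge1$ and every fixed $t$,*

$$
\lim_{T\to\infty}\Big(-\frac{\partial\Phi_T}{\partial t}(t,x)\Big)=E\quad\text{locally uniformly in }\Omega,
$$

*where $E$ is the constant of Theorem 1.*

**(Proof of Theorem 2)**

Take a sequence $T\to\infty$ and bounded initial points $Y_0=y_T$. By Theorem 1, it suffices to find a subsequence along which

$$
u(T,y_T)-Tu_t(T,y_T)=o(T).\tag{15}
$$

By Lemma 4(a), the measures $I\mapsto\operatorname{Av}[\omega1_{\{|y_i|\in I\}}]$ on $[0,\infty)$ have bounded mass. We pass to a subsequence along which they converge vaguely to finite measures $\mu_i$.

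*Step 1: the corrected Euler identity.* The expression $u-tu_t-y\cdot Du$ vanishes for functions homogeneous of degree one. We modify it near the coordinate hyperplanes. Fix a large $R$ and write $S=S^R$. Let $\tilde u$ be a mollification of $u$ in $y$ at scale $R$, so that $|D^2\tilde u|\le C/R$. Set

$$
W(t,y)=\tilde u(t,Sy)-tu_t(t,y)-\sum_iS_i(y)u_i(t,y).
$$

We have $|W|\le C(t+|y|)$, and $W\to0$ locally uniformly as $t\to0$. Moreover, $W(T,y_T)$ differs from the left side of (15) by $O(R)$.

Put $e=\sum_i1_{\{\rho_i\ge R\}}|Du_i|$. The product rule, (5), and (14) give

$$
\mathcal DW=u_t(y)-\tilde u_t(Sy)+\sum_iS_i'\,(m_i+b_i^*)\big[\tilde u_i(Sy)-u_i(y)\big]+\sum_j\nu_j\theta_j^*Z_j+O\Big(e+\frac1R\Big),\tag{16}
$$

where the time argument is suppressed and

$$
Z_j=\int\Big\{\tilde u(SJ_j)-\tilde u(Sy)-\sum_i\big[S_i(J_j)-J'_{j,i}S_i(y)\big]u_i(J_j)\Big\}g_j(\mathrm dz).
$$

The error in (16) consists of the second-order terms and of $S_i$ times the last two terms of (14).

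*Step 2: a global bound.* The factors $S_i'(m_i+b_i^*)$ are bounded by (P2). The square brackets in $Z_j$ are bounded by (P3). Hence $|Z_j|\le C(1+|y-\pi_jy|)$.

By (5) and (6), $|\tilde u\circ S-u|\le CR$. Thus also $Z_j=\psi_j^{-1}\ln\theta_j^*+O(R)$. Since $\theta_j^*$ is bounded,

$$
\theta_j^*|Z_j|\le CR\sqrt{\theta_j^*}.\tag{17}
$$

The two estimates give, almost everywhere,

$$
|\mathcal DW|\le Ce+C\min\{\omega,R\}.\tag{18}
$$

By Lemma 4 and dominated convergence, Itô's formula can be applied up to time $T$. It yields

$$
W(T,y_T)=-T\operatorname{Av}[\mathcal DW].\tag{19}
$$

*Step 3: a better bound where the coordinates are separated.* Let $R'\ge4R$. Call coordinate $i$ *small* if $|y_i|<R/2$, and *large* if $\rho_i>R'$. Let $\mathcal G$ be the set where every coordinate is small or large. On $\mathcal G$, the map $S$ annihilates the small coordinates and fixes the large ones. In particular, $|Sy-y|\le CR$.

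If channel $j$ resets a large coordinate, then $\theta_j^*\le\omega/R'$, and we use (17). Otherwise $|J_j-y|\le CR$, and Taylor's formula and (P3) give

$$
Z_j=\int\sum_{i\text{ large}}\xi_{j,i}\big[\tilde u_i(Sy)-u_i(J_j)\big]g_j(\mathrm dz)+O(1/R).
$$

With $\ell=CR$, equation (16) therefore implies, on $\mathcal G$,

$$
|\mathcal DW|\le C\Big(e+\frac1R+R\sqrt{\frac{\omega}{R'}}+\operatorname{osc}_\ell u_t+\sum_i1_{\{\rho_i>R'\}}\operatorname{osc}_\ell u_i\Big).\tag{20}
$$

*Step 4: averaging.* Outside $\mathcal G$, either some $|y_i|$ belongs to $[R/2,R']$, or $\omega>R'$. In the first case we bound the minimum in (18) by $\omega$. Its contribution to the upper limit in $T$ is at most $C\sum_i\mu_i([R/2,\infty))$. In the second case we bound it by $R$. By Lemma 4(a), the contribution is at most $CR/R'$.

On $\mathcal G$ we use (20) and Lemma 4. Letting first $T\to\infty$ and then $R'\to\infty$, we obtain from (19)

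$$
\limsup_{T\to\infty}\Big|\frac{u(T,y_T)}T-u_t(T,y_T)\Big|\le\frac C{\sqrt R}+C\sum_i\mu_i([R/2,\infty)).
$$

The measures $\mu_i$ are finite, so the right side tends to $0$ as $R\to\infty$. This proves (15). □

***Corollary 1***

*The family $\{u(T,\cdot)-u(T,0)\}_{T\ge1}$ is precompact in $C^2_{\mathrm{loc}}(\mathbb R^d)$. Each limit point $v$ as $T\to\infty$ is a Lipschitz solution of the ergodic HJBI equation*

$$
E=\tfrac12\operatorname{tr}(AD^2v)+m\cdot Dv+H(y,Dv)+\sum_jG_j(\Delta_jv).
$$

This follows from Theorem 2 and the Hölder bound on $D^2u$. Theorem 2 also gives a ratio limit theorem for risk-sensitive control.

***Corollary 2***

*Assume that there are no jumps, and set $\mathcal Z_T(x)=\inf_q\mathbb E^{\mathbb P}\exp\big(\psi_0\int_0^Tf(X_s,q_s)\,\mathrm ds\big)$. For all $x\in\Omega$ and $h>0$, we have $\mathcal Z_{T+h}(x)/\mathcal Z_T(x)\to e^{\psi_0Eh}$.*

**(Proof of Corollary 2)**

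In the notation of Lemma 2, $\exp\big(\psi_0u(T-s,Y_s)+\psi_0\int_0^s(f-e_1)\big)$ is a $\mathbb P$-martingale for every $q$. Since $e_1\ge0$ can be kept arbitrarily small, $\mathcal Z_T=e^{\psi_0u(T,\cdot)}$. Now apply Theorem 2. □

### 3.4 Counterexamples

We take $d=2$ and $\sigma=I$, with no migration and no jumps. Both examples use an attracting boundary cycle. The almost sure divergence of time averages along such cycles is known [3, 4]. We need the additional fact that the process remembers its initial phase.

Set $s_i=2x_i-1=\tanh(y_i/2)$ and

$$
\beta=(s_1-2s_2,\ 2s_1+s_2),\qquad\mathcal L=\tfrac12(\partial_1^2+\partial_2^2)+\beta\cdot D,\qquad h=2-|s|^2.
$$

In this subsection, $Y$ is the diffusion with generator $\mathcal L$. The function $h$ decays exponentially away from the coordinate axes.

Define the phase $P:\mathbb R^2\setminus\{0\}\to\mathbb R/4\mathbb Z$ by $P(y)=\log_3(3y_1+y_2)$ in the first quadrant, and by $P(-y_2,y_1)=P(y_1,y_2)-1$. It is continuous. The function

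$$
\alpha(y)=\log_3\big(3|y_1|+3|y_2|\big)-P(y)
$$

is an angular coordinate. It vanishes on the positive $y_1$-axis and increases from $k-1$ to $k$ across the $k$th quadrant.

***Lemma 5***

*(a) For all $t\ge1$ and all $y$, $\mathbb E_y\big(\int_t^{9t}h(Y_\tau)\,\mathrm d\tau\big)^2\le C$. Almost surely, $\int_0^th(Y_\tau)\,\mathrm d\tau=o(t)$ and $(|Y^1_t|+|Y^2_t|)/t\to2$.*

*(b) Almost surely, $\log_3(6t)-\alpha(Y_t)$ converges in $\mathbb R/4\mathbb Z$ to a limit $P_\infty$. As the initial point $y$ tends to infinity, $P_\infty-P(y)\to0$ in probability.*

**(Proof of Lemma 5)**

(a) Set

$$
V=8+2\sum_i\ln\cosh(y_i/2),\qquad\Theta=s_1s_2\,\frac{y_1^2-y_2^2}{1+|y|^2}.
$$

Then $V=|y_1|+|y_2|+O(1)$ and $DV=s$. Direct computation gives

$$
\mathcal LV=2-\tfrac34h\ge\tfrac12,\qquad\mathcal L(1/V)\le-\frac1{4V^2},
$$

$$
\mathcal L(s_1s_2)=(1-s_2^2)\big(s_1^2+\tfrac14s_1s_2\big)-(1-s_1^2)\big(s_2^2-\tfrac14s_1s_2\big).
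$$

After multiplication by $1-s_2^2$, both $s_1^2$ and the fraction in $\Theta$ can be replaced by $1$ with an error $O(1/V)$. After multiplication by $1-s_1^2$, we can likewise replace $s_2^2$ by $1$ and the fraction by $-1$. Hence

$$
\mathcal L\Theta\ge\tfrac34h-\frac CV,\qquad|D\Theta|\le C\Big(h+\frac1V\Big),\qquad\mathcal L(\Theta/V)\ge\frac{3h}{4V}-\frac C{V^2}.
$$

Itô's formula for $1/V$ and $\Theta/V$ yields

$$
\mathbb E_y\int_0^\infty\Big(\frac hV+\frac1{V^2}\Big)(Y_t)\,\mathrm dt\le\frac C{V(y)}.\tag{21}
$$

Since $\mathcal LV\ge\frac12$ and $DV$ is bounded, the exponential martingale inequality gives $\mathbb E_yV(Y_t)^{-2}\le C/t^2$. Itô's formula for $\Theta$ on $[t,9t]$ then bounds first the mean and then the second moment of $\int_t^{9t}h$.

Almost surely $V(Y_t)=O(t)$. Thus (21) and Kronecker's lemma give $\int_0^th=o(t)$. Itô's formula for $V$ now gives $V(Y_t)/t\to2$.

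(b) Let $Z$ be a mollification of $\exp(\sqrt{-1}\,\pi P/2)$ at unit scale. In the first quadrant, $\beta=(-1,3)+O(h)$, and $P$ is constant in the direction $(-1,3)$. By rotational symmetry,

$$
|DZ|\le C/V,\qquad|\mathcal LZ|\le C\big(h/V+1/V^2\big).
$$

By (21), $Z(Y_t)$ converges almost surely, and its limit differs from $Z(y)$ by at most $CV(y)^{-1/2}$ in mean. The mollification error is $O(1/V)$. Hence $P(Y_t)$ converges to a limit $P_\infty$ with the stated property, and (a) finishes the proof. □

***Theorem 3***

*There are models with two species, $\sigma=I$, no migration, no jumps, affine $r$, and quadratic $f$ that have the following properties.*

*(i) In the first model, $\psi_0=2$ and $Q$ is a closed disk. The minimizer $q^*$ in (4) is unique. For all states in a nonempty open subset of $\Omega$, it has no limit as the remaining time tends to infinity.*

*(ii) In the second model, there is no control and no ambiguity. For some $x\in\Omega$, the quantity $T^{-1}\mathbb E_x\int_0^Tf(X_t)\,\mathrm dt$ has no limit.*

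**(Proof of Theorem 3)**

(i) Put $g=x_1x_2(1-x_2)$. Then

$$
b_0=\beta+D\ln g=\beta+(1-x_1,\ 1-2x_2)
$$

is affine in $x$, and $f_0=\mathcal Lg/g$ is a quadratic polynomial in $x$. Let $u$ be given by Lemma 1 for the uncontrolled model with drift $b_0$, cost $f_0$, and $\psi_0=1$. The function $v=ge^u$ solves $v_t=\mathcal Lv$ and is bounded on finite time intervals. Hence

$$
v(t,y)=\mathbb E_y\,g(Y_t).
$$

Now take $Q=\{|q|\le L\}$, $b=b_0+q$, $f=f_0+|q|^2/2$, and $\psi_0=2$. For $|p|\le L$, the Hamiltonian is still $b_0\cdot p+f_0+|p|^2/2$. By Lemma 2, $u$ is the value function of this model, and $q^*=-Du$.

Let $I_n=\{t:|\log_3(6t)-2n|\le1\}$ and $O_n=\int_{I_n}g(Y_t)\,\mathrm dt$. Since $g\le h$, Lemma 5(a) bounds $O_n$ in $L^2$ for large $n$, uniformly in the initial point. Fix a small $\eta>0$. For $l=0,1$, choose $y^{(l)}$ with $P(y^{(l)})=2l$, so far from the origin that $|P_\infty-2l|<\frac12$ with probability at least $1-\eta$. Start $Y$ at $y^{(l)}$ and consider this event.

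If $n-l$ is even and $n$ is large, Lemma 5(b) shows that $Y$ hits the positive $y_1$-axis at a time with $|\log_3(6t)-2n|\le\frac34$. The function $g$ is bounded below within unit distance of this half-axis. By the strong Markov property, $\liminf\mathbb EO_n\ge c(1-\eta)$ along these $n$.

If $n-l$ is odd and $n$ is large, the distance from $Y_t$ to this half-axis is at least $ct$ on $I_n$. Since $g$ decays exponentially with that distance, $O_n\to0$ on the event. The $L^2$ bound gives $\limsup\mathbb EO_n\le C\sqrt\eta$ along these $n$.

The constants do not depend on $\eta$. For small $\eta$, the ratio

$$
\int_{I_n}v(t,y^{(0)})\,\mathrm dt\Big/\int_{I_n}v(t,y^{(1)})\,\mathrm dt
$$

therefore exceeds $2$ for large even $n$, and is below $\frac12$ for large odd $n$. Thus $u(T,y^{(0)})-u(T,y^{(1)})$ has no limit. By dominated convergence, $Du(T,y)$ has no limit at some point of the segment joining $y^{(0)}$ and $y^{(1)}$. Since $D^2u$ is bounded for $T\ge1$, the same holds in a neighborhood of that point.

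(ii) Take $b=\beta$ and $f=s_1s_2$. In the $k$th quadrant, $f=(-1)^{k+1}+O(h)$. Start at a point for which $|P_\infty|<\eta$ with probability at least $1-\eta$, and put $T_n=3^n/6$. On this event, Lemma 5 gives

$$
\frac1{T_n}\int_0^{T_n}f(Y_t)\,\mathrm dt=(-1)^{n+1}\frac23\sum_{k\ge0}\Big(-\frac13\Big)^k+O(\eta)+o(1)=\frac{(-1)^{n+1}}2+O(\eta)+o(1).
$$

Since $|f|\le1$, the expectation has no limit when $\eta$ is small. □

***Remark 2***

In the uncontrolled model used in (i), $E=0$, because $v\le1$ and $\int_{I_n}v\,\mathrm dt$ does not tend to $0$. The associated linear operator is conjugate to $\mathcal L$, and $\mathcal Le^{-V/4}\le-\frac18e^{-V/4}$. Its generalized principal eigenvalue is therefore at most $-\frac18$, so the usual eigenvalue characterization misses $E$.

The vertices of the square are absorbing, and $f_0$ takes the values $-\frac52,-1,-1,\frac32$ there. Theorems 1 and 2 thus cannot be extended to $\bar\Omega$ with a single constant.

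## 4. Conclusions

We examined the ergodic ansatz of [6] for any number of interacting logistic populations with constant nondegenerate volatility, migration, and finite-activity jumps. For all positive ambiguity-aversion parameters, both $\Phi/T$ and $-\partial\Phi/\partial t$ converge to one constant in the interior of the state space. This justifies reading the effective Hamiltonian from a large-horizon solution, whether the species persist, die out, or cycle. A policy read from the same solution can depend on the chosen horizon, however large it is.

The proofs give neither a rate of convergence nor a closed formula for $E$. They do not cover degenerate or controlled volatility matrices, or the general Lipschitz density dependence allowed in the finite-horizon analysis of [6]. It also remains to decide whether the optimal controls always converge for a single species, and when a time-independent policy attains $E$.

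**References**

[1] Lungu, E. M., & Øksendal, B. (1997). Optimal harvesting from a population in a stochastic crowded environment. Mathematical Biosciences, 145(1), 47-75.

[2] Hening, A., & Nguyen, D. H. (2018). Coexistence and extinction for stochastic Kolmogorov systems. Annals of Applied Probability, 28(3), 1893-1942.

[3] Gaunersdorfer, A. (1992). Time averages for heteroclinic attractors. SIAM Journal on Applied Mathematics, 52(5), 1476-1489.

[4] Bakhtin, Y., Raquépas, R., & Young, L.-S. (2025). Random attractors and nonergodic attractors for diffusions with degeneracies. arXiv:2508.20968.

[5] Hansen, L. P., & Sargent, T. J. (2001). Robust control and model uncertainty. American Economic Review, 91(2), 60-66.

[6] Yoshioka, H., & Tsujimura, M. (2020). A generalized stochastic control problem of bounded noise process under ambiguity arising in biological management. arXiv:2007.01457.

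[7] Barles, G., & Souganidis, P. E. (2001). Space-time periodic solutions and long-time behavior of solutions to quasi-linear parabolic equations. SIAM Journal on Mathematical Analysis, 32(6), 1311-1323.

[8] Biswas, A., & Borkar, V. S. (2023). Ergodic risk-sensitive control: a survey. arXiv:2301.00224.

[9] Arapostathis, A., & Borkar, V. S. (2019). On the relative value iteration with a risk-sensitive criterion. arXiv:1912.08758.

[10] Cohen, A., Hening, A., & Sun, C. (2021). Optimal ergodic harvesting under ambiguity. arXiv:2104.10626.

[11] Azze, A., D'Auria, B., & Ferrari, G. (2026). Robust ergodic control of jump-diffusion systems under drift and intensity uncertainty. arXiv:2605.24646.

[12] Dupuis, P., & Ellis, R. S. (1995). The large deviation principle for a general class of queueing systems. I. Transactions of the American Mathematical Society, 347(8), 2689-2751.

[13] Barles, G., & Chasseigne, E. (2018). An illustrated guide of the modern approaches of Hamilton-Jacobi equations and control problems with discontinuities. arXiv:1812.09197.

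[14] Lions, P.-L., & Souganidis, P. E. (2017). Well-posedness for multi-dimensional junction problems with Kirchoff-type conditions. Rendiconti Lincei, Matematica e Applicazioni, 28(4), 807-816.

[15] Forcadel, N., Imbert, C., & Monneau, R. (2024). The twin blow-up method for Hamilton-Jacobi equations in higher dimension. arXiv:2401.07741.

[16] Hirsch, M. W. (1988). Stability and convergence in strongly monotone dynamical systems. Journal für die reine und angewandte Mathematik, 383, 1-53.

[17] Evans, L. C. (2010). Adjoint and compensated compactness methods for Hamilton-Jacobi PDE. Archive for Rational Mechanics and Analysis, 197(3), 1053-1088.

[18] Ishii, H., & Lions, P.-L. (1990). Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. Journal of Differential Equations, 83(1), 26-78.

[19] Ladyzhenskaya, O. A., Solonnikov, V. A., & Ural'tseva, N. N. (1968). Linear and Quasi-linear Equations of Parabolic Type. American Mathematical Society, Providence.

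[20] Crandall, M. G., Ishii, H., & Lions, P.-L. (1992). User's guide to viscosity solutions of second order partial differential equations. Bulletin of the American Mathematical Society, 27(1), 1-67.

[21] Krylov, N. V. (1980). Controlled Diffusion Processes. Springer, New York.
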